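\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Nearly Tight Query Lower Bound for Perfect Cake Cutting\\
with the Minimum Number of Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A division of a cake among $n$ players is perfect if every player values every share at $1/n$. Such a division always exists with $n(n-1)$ cuts, and that many can be necessary. Br\^anzei and Nisan showed that two players can find an $\epsilon$-perfect division with two cuts using $\Theta(\log\frac1\epsilon)$ queries. They conjectured that three players with six cuts need $\Omega(1/\epsilon)$ queries.

We prove this conjecture up to a factor of $\log^2\frac1\epsilon$. For every fixed $n\ge3$, finding an $\epsilon$-perfect division with $n(n-1)$ cuts takes $\Omega(\epsilon^{-1}/\log^2\epsilon^{-1})$ Robertson-Webb queries deterministically, and $\Omega(\epsilon^{-1/2}/\log\epsilon^{-1})$ queries with randomization. The hard valuations are additive, with densities bounded above and away from zero. The same bounds hold for splitting $n\ge3$ measures into any fixed number $k\ge2$ of equal parts with $n(k-1)$ cuts. It follows that no moving knife protocol, in the sense of Br\^anzei and Nisan, finds a perfect division among $n\ge3$ players with $n(n-1)$ cuts.
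\end{abstract}

\section{Introduction}

In the cake cutting problem of Steinhaus \cite{Ste48}, an interval has to be shared by $n$ players, each of whom values its subsets by a private probability measure. A center learns about the measures through the cut and evaluate queries of the Robertson-Webb (RW) model \cite{RW98,WS07}, and tries to find a fair allocation after few queries.

One of the strongest fairness requirements is that the allocation be \emph{perfect}: all players agree that all shares are worth $1/n$. A perfect allocation stays envy-free and equitable however the shares are permuted. Alon \cite{Alo87} proved that $n$ measures can always be split into $k$ equal parts with $n(k-1)$ cuts, and measures with separate supports need this many. So a perfect allocation exists with $n(n-1)$ cuts, which is called the minimum number of cuts. Alon's proof is topological and gives no efficient way to find them.

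For two players the cuts can be found by Austin's moving knife procedure \cite{Aus82}. Whether there is a similar procedure for three players is an old question (see \cite{BTZ95,RW98}). Br\^anzei and Nisan \cite{BN17} connected it to query complexity. They defined a class of moving knife protocols that contains the classical ones, and showed that for bounded densities each of them can be simulated to precision $\epsilon$ with $O(\log\frac1\epsilon)$ queries. They also determined the query complexity of $\epsilon$-perfect allocations with two cuts for two players, which is $\Theta(\log\frac1\epsilon)$. For $n\ge3$ they were left with an exponential gap, between the upper bound $O(n^3/\epsilon)$ \cite{BM15,BN17} and the lower bound $\Omega(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ of Procaccia and Wang \cite{PW17}.

Their paper ends by conjecturing a lower bound of $\Omega(1/\epsilon)$ for two problems: connected envy-free allocations among four players, and perfect allocations with the minimum number of cuts among three. Hollender and Rubinstein \cite{HR23} refuted the first half with a polylogarithmic protocol. This paper is about the second half.

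Polynomial lower bounds are known for several related problems. Deligkas, Filos-Ratsikas, and Hollender \cite{DFH20} proved one for consensus halving (the case $k=2$) among three players whose valuations are monotone but not additive. Hollender, Maystre, and Risse \cite{HMR26} proved one for finding an intersection of two crossing curves, and deduced one for connected envy-free division among three non-monotone players. Building on those curves, Mackenzie and Suzuki \cite{MS26} showed that connected $\epsilon$-envy-free division among seven or more additive players needs $\Omega(\epsilon^{-1/3})$ queries. When the number of players is part of the input, consensus halving is PPA-complete \cite{FG18}. On the other hand, it can be solved efficiently if the number of cuts may grow like $n\log\frac1\epsilon$ \cite{AG20}. We know of no earlier superlogarithmic lower bound for splitting three additive measures.

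\subsection{Our Contribution}

We show that a deterministic protocol for $\epsilon$-perfect allocations among three players with six cuts needs
\[
\Omega\left(\frac{1}{\epsilon\,\log^2(1/\epsilon)}\right)
\]
queries. Thus asking each player to chop the cake into $O(1/\epsilon)$ equal pieces is optimal up to a factor of $\log^2\frac1\epsilon$. We do not remove this factor, so we obtain the conjectured exponent but not the exact bound $\Omega(1/\epsilon)$.

The lower bound holds for every fixed number $n\ge3$ of measures and $k\ge2$ of parts, with $n(k-1)$ cuts. For randomized protocols we obtain $\Omega(\epsilon^{-1/2}/\log\epsilon^{-1})$. Table~\ref{tab:summary} summarizes the bounds. Together with the simulation theorem of \cite{BN17}, they rule out moving knife protocols, as defined there, for perfect allocations among $n\ge3$ players with the minimum number of cuts.

\begin{table}[h]
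\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l|c|l|c|c||}
\hline\hline
Problem & Players & Protocols & Upper bound \cite{BN17} & Lower bound\\
\hline\hline
$\epsilon$-perfect, & $n=2$ & deterministic & $O(\log\epsilon^{-1})$ & $\Omega(\log\epsilon^{-1})$ \cite{BN17}\\
$n(n-1)$ cuts & $n\ge3$ & deterministic & $O(\epsilon^{-1})$ & $\Omega(\epsilon^{-1}/\log^2\epsilon^{-1})$ $(*)$\\
 & $n\ge3$ & randomized & $O(\epsilon^{-1})$ & $\Omega(\epsilon^{-1/2}/\log\epsilon^{-1})$ $(*)$\\
\hline
$(\epsilon,k)$-splitting, & $n\ge3$ & deterministic & $O(\epsilon^{-1})$ & $\Omega(\epsilon^{-1}/\log^2\epsilon^{-1})$ $(*)$\\
$n(k-1)$ cuts & $n\ge3$ & randomized & $O(\epsilon^{-1})$ & $\Omega(\epsilon^{-1/2}/\log\epsilon^{-1})$ $(*)$\\
\hline\hline
\end{tabular}
\caption{Query bounds for fixed $n$ and $k\ge2$. Entries marked $(*)$ are proved here.}
\label{tab:summary}
\end{table}

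Our general plan is that of \cite{HMR26,MS26}: hide a path whose vertices point to their neighbors, so that every solution reveals the end of the path. As in \cite{MS26}, each query exposes only a local part of it. Two ideas let us carry out the plan with three players and only a polylogarithmic loss.

The first concerns the pointers. In \cite{HMR26} a curve travels to the place that a vertex points to, which costs a polynomial factor. We use three cuts, and one of them runs over a publicly known staircase that decodes the pointers. A jump of length $2^j$ is then stored in a bump of height only $O(j)$.

The second concerns the owners of the pieces. For $k\ge3$ a protocol can assign the intervals to the parts in many orders, and all of them must be hard. In our construction, every order leaves one part that consists of two intervals, with one of the four endpoints pinned. The other three endpoints satisfy the same three equations whatever the order.

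\section{Model}

The cake is an interval, which can always be rescaled to $[0,1]$. Player $i\in\{1,\dots,n\}$ has a valuation $V_i$, which is a probability measure with a density. A set of $c$ \emph{cuts} divides the cake into $c+1$ intervals. A \emph{partition with $c$ cuts} assigns each interval to one of the parts $A_1,\dots,A_k$. We write $[m]=\{1,\dots,m\}$, and logarithms are in base $2$.

\subsection{Fairness Notions}

A partition $(A_1,\dots,A_k)$ is an \emph{$(\epsilon,k)$-splitting} if $|V_i(A_j)-1/k|\le\epsilon$ for all $i$ and $j$. An $(\epsilon,n)$-splitting is called an \emph{$\epsilon$-perfect allocation}, and it is \emph{perfect} if $\epsilon=0$.

\subsection{Query Complexity}

A protocol may ask two kinds of queries.
\begin{itemize}
\item $Cut_i(\alpha)$ returns a point $y$ with $V_i([0,y])=\alpha$.
\item $Eval_i(y)$ returns $V_i([0,y])$.
\end{itemize}
Answers are exact real numbers and computation is free. We allow any point to be evaluated and any point to be used as a cut in the output. This is the $RW^+$ model of \cite{BN17}. Lower bounds for it also apply to the RW model, in which these points must come from earlier cut queries.

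A randomized protocol must succeed with probability at least $2/3$ on every instance. Its cost is the maximum number of queries that it makes.

\section{Hidden Paths}\label{sec:paths}

We reduce from the following search problem. Throughout, $m=2^L$ for an integer $L\ge4$.

\begin{definition}[Hidden path problem]
A \emph{path} is a sequence of integers $1=p_0<p_1<\dots<p_r\le m$, with $r\ge0$, in which every gap $d_s=p_{s+1}-p_s$ belongs to $\{1,2,4,\dots,2^{L-1}\}$. A \emph{probe} of $i\in[m]$ reports whether $i$ is a vertex of the path and, if so, its predecessor and successor (when they exist). The task is to output $p_r$.
\end{definition}

A probe that misses the path does not say whether the path has ended or has jumped over the probed point. So binary search fails, and in fact little can be saved over exhaustive search. The proofs of the next two lemmas are in Appendix~\ref{app:paths}.

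\begin{lemma}\label{lem:det}
Every deterministic algorithm for the hidden path problem makes more than $m/(32L)$ probes in the worst case.
\end{lemma}

\begin{lemma}\label{lem:rand}
Every randomized algorithm that solves the hidden path problem with probability at least $2/3$ makes $\Omega(\sqrt{m/L})$ probes in the worst case.
\end{lemma}

\section{Perfect Allocations}\label{sec:perfect}

For fixed $n$ and $k$, an $(\epsilon,k)$-splitting with $n(k-1)$ cuts can be found with $O(1/\epsilon)$ queries, because Alon's splitting can be rounded to a grid that is fine for every player \cite[Section 3]{BN17}. Our main result is a nearly matching lower bound. It also tolerates some extra cuts once $n\ge6$.

\begin{theorem}\label{thm:main}
Fix $n\ge3$ and $k\ge2$. Computing an $(\epsilon,k)$-splitting for $n$ players with at most $n(k-1)+\lfloor n/3\rfloor-1$ cuts requires
\[
\Omega\left(\frac{1}{\epsilon\log^2(1/\epsilon)}\right)\text{ queries deterministically, and }
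\Omega\left(\frac{1}{\sqrt{\epsilon}\,\log(1/\epsilon)}\right)\text{ with randomization.}
\]
This holds even for piecewise constant densities with values in $[\frac1{12},\frac{3n}2]$. For $n=3$ it holds even if all densities lie in $[\frac12,\frac32]$ and the first player is uniform.
\end{theorem}

Taking $k=n$ gives the bounds for perfect allocations. We first encode a path by three equations in three unknowns, and then build three valuations that enforce these equations. The proofs omitted from this section are in Appendix~\ref{app:perfect}.

\subsection{Three Equations}

Fix a path. Give a gap $d=2^j$ the \emph{height} $h(d)=2j+2$, and write $h_s=h(d_s)$. All heights are at most $2L$. We use a spike $\tau$, supported on $[-\frac14,\frac14]$, and a one-sided bump $\psi$, supported on $[0,\frac14]$:
\[
\tau(u)=\max\{0,\,5-20|u|\},\qquad
\psi(u)=\max\{0,\,\min\{20u,\,1,\,5-20u\}\}.
\]
Note that $\psi(u)=\min\{1,\tau(u)\}$ for $u\ge0.05$. Define
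\[
T(x)=\sum_{s=0}^{r}\tau(x-p_s),\qquad
F(x)=\sum_{s=0}^{r-1}h_s\,\psi(x-p_s),\qquad
B(z)=\sum_{s=0}^{r-1}h_s\,\psi(p_{s+1}-z)\quad(z\ge0),
\]
and extend $B$ to an odd function on $\mathbb R$. So $T$ has a spike at each vertex, $F$ stores the forward pointer just to the right of the vertex, and $B$ stores the backward pointer just to its left. The function $B$ vanishes on $[-1,1]$.

The \emph{staircase} $\sigma$ does not depend on the path. It is the continuous nondecreasing function defined as follows.
\begin{itemize}
\item $\sigma(w)=w$ for $w\le-1$ and for $w\ge2m$.
\item On $[-1,m]$, it has slope $10$ on $[0.1,0.3]$ and on each interval $[2^j-0.3,\,2^j-0.1]$ with $0\le j<L$. It has slope $0$ on the rest of $[-1,m]$.
\item It is linear on $[m,2m]$.
\end{itemize}
Each step raises $\sigma$ by $2$. Hence, for every possible gap $d$,
\begin{align}
\sigma(w)&\le-1\ \text{ if } w\le0.1, & \sigma(w)&\ge1\ \text{ if } w\ge0.3,\label{eq:step0}\\
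\sigma(w)&\le h(d)-1\ \text{ if } w\le d-0.3, & \sigma(w)&\ge h(d)+1\ \text{ if } w\ge d-0.1.\label{eq:stepd}
\end{align}

Finally, we place the spikes on two backgrounds.
\begin{itemize}
\item $G(x)=5+T(x)$ for $|x|\le5m$, and $G(x)=0$ for $|x|\ge6m$. In between, $G$ is interpolated linearly.
\item $C$ is the continuous odd function with $C(z)=z$ on $[0,1]$ and on $[2m,\infty)$, with $C(z)=6-T(z)$ on $[1,m+1]$, and linear on $[m+1,2m]$.
\end{itemize}
The two formulas for $C(1)$ agree because $p_0=1$. We have $|C(z)|\ge1$ whenever $|z|\ge1$.

\begin{lemma}\label{lem:equations}
Let $\eta=1/(100L)$. Suppose that real numbers $x,z,w$ satisfy
\begin{align}
|z-x-w|&\le0.01,\label{eq:one}\\
|F(x)+B(z)-\sigma(w)|&\le0.1,\label{eq:two}\\
|C(z)-G(x)|&\le\eta.\label{eq:three}
\end{align}
Then $|x-p_r|\le\frac14$.
\end{lemma}

To see the idea, read these as exact equations. In the main range, \eqref{eq:three} says $T(x)+T(z)=1$. Try to satisfy it with $x=p_s+0.2$, where $T(x)=1$. If $s<r$, then \eqref{eq:two} gives $\sigma(w)=h_s$, so $w=d_s-0.2$. Now \eqref{eq:one} gives $z=p_{s+1}$. This is the top of the next spike, so \eqref{eq:three} fails. The last vertex has no forward pointer, and there $(x,z,w)=(p_r+0.2,\,p_r+0.4,\,0.2)$ is an exact solution.

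\subsection{The Valuations}

Let the cake be $[0,3k]$, divided into the \emph{blocks} $I_1=[0,k]$, $I_2=[k,2k]$, and $I_3=[2k,3k]$. Let $\lambda$ denote length, and put
\[
\delta=\frac1{1000\,k^2m}.
\]
For a signed measure $\mu$ we write $\mu(t)$ for $\mu([0,t])$. Let $\mu_0$ and $\nu_0$ be the restrictions of $\lambda$ to $I_2$ and $I_3$. Define signed measures $\mu$ and $\nu$ by the following formulas, for $|\delta u|\le\frac12$:
\begin{equation}\label{eq:cake}
\begin{array}{l|c|c}
\text{point } t & \mu(t) & \nu(t)\\ \hline
k-1+\delta u & -\delta F(u) & \delta G(u)\\
k+1-\delta u & 1-\delta\sigma(u) & 0\\
2k+j+\delta u\quad(1\le j\le k-1) & k+\delta B(u) & j+\delta C(u)
\end{array}
\end{equation}
At all other points let $\mu(t)=\mu_0(t)$ and $\nu(t)=\nu_0(t)$.

The five functions $F(u)$, $G(u)$, $B(u)$, $\sigma(u)-u$, and $C(u)-u$ vanish for $|u|\ge6m$ and are bounded by $3m$ in absolute value. Since $6m\delta<0.01$, the functions $\mu(t)$ and $\nu(t)$ are continuous and piecewise linear, and
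\begin{equation}\label{eq:close}
|\mu(t)-\mu_0(t)|\le3m\delta,\qquad |\nu(t)-\nu_0(t)|\le3m\delta\qquad\text{for all }t.
\end{equation}
Both measures have total mass $k$. Their densities are bounded in absolute value by $40L$ and $20$, respectively. The three players have the valuations
\[
V_1=\frac{\lambda}{3k},\qquad
V_2=\frac1{3k}\left(\lambda+\frac{\mu-\lambda/3}{100L}\right),\qquad
V_3=\frac1{3k}\left(\lambda+\frac{\nu-\lambda/3}{100}\right).
\]
These are probability measures. After rescaling the cake to $[0,1]$, their densities are piecewise constant and lie in $[\frac12,\frac32]$. Put
\[
\epsilon_m=\frac1{10^9\,k^4\,mL}.
\]

\begin{lemma}\label{lem:decode}
Every $(\epsilon_m,k)$-splitting for $V_1,V_2,V_3$ has at least $3(k-1)$ cuts. If it has exactly $3(k-1)$ cuts, and the $(k-1)$-th cut from the left is $k-1+\delta x$, then $|x-p_r|\le\frac14$.
\end{lemma}

So a solution reveals the end of the path. A single query, on the other hand, reveals very little.

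\begin{lemma}\label{lem:local}
Each cut or evaluate query to $V_1$, $V_2$, or $V_3$ can be answered exactly with at most one probe of the path.
\end{lemma}
\begin{proof}
For $i\in[m]$, the \emph{cells of index $i$} are the intervals of length $\delta$ centered at $k-1+\delta i$ and at $2k+j\pm\delta i$, for $1\le j\le k-1$. Their interiors are disjoint. On a cell of index $i$, the functions $t\mapsto V_a([0,t])$, for $a=1,2,3$, are determined by a probe of $i$. Outside the interiors of the cells they do not depend on the path. This handles evaluate queries.

Now consider $Cut_a(\alpha)$. The function $t\mapsto V_a([0,t])$ is strictly increasing, and its values at the endpoints of the cells are known in advance. So $\alpha$ alone tells us whether the answer is interior to a cell, and to which one. One probe then determines the answer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
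For small $\epsilon$, let $m$ be the largest power of two with $3\epsilon\le\epsilon_m$. Then $L=\Theta(\log\frac1\epsilon)$ and $m=\Theta(1/(\epsilon L))$. We show that a protocol with $q$ queries solves the hidden path problem with $q$ probes and the same success probability. Since $m/L=\Theta(1/(\epsilon\log^2\frac1\epsilon))$, the theorem then follows from Lemmas~\ref{lem:det} and~\ref{lem:rand}.

For $n=3$, run the protocol on $V_1,V_2,V_3$, answer its queries by Lemma~\ref{lem:local}, and read off $p_r$ by Lemma~\ref{lem:decode}.

For $n>3$, form $g=\lfloor n/3\rfloor$ triples of players, leaving $n-3g$ single players. Divide $[0,1]$ into equal intervals, one for each triple and one for each single player. Give each triple a copy of $V_1,V_2,V_3$ on its interval, always with the same path. Give each single player the uniform measure on its interval. Call these measures $U_1,\dots,U_n$, and let $\bar U$ be their average. We run the protocol on the valuations
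\[
W_i=\tfrac12\,(U_i+\bar U).
\]
There are between $n/3$ and $n$ intervals, so the densities of the $W_i$ lie in $[\frac1{12},\frac{3n}2]$. The proof of Lemma~\ref{lem:local} applies to the $W_i$, using the cells of all the copies.

The average of the $W_i$ is $\bar U$, and $U_i=2W_i-\bar U$. Hence an $(\epsilon,k)$-splitting for the $W_i$ is a $(3\epsilon,k)$-splitting for the $U_i$. It has at least $k-1$ cuts inside the interval of each single player, because $3\epsilon<1/k$. By Lemma~\ref{lem:decode}, it has at least $3(k-1)$ cuts inside the interval of each triple. This accounts for $n(k-1)$ cuts and leaves at most $g-1$. So the interval of some triple contains exactly $3(k-1)$ cuts, and Lemma~\ref{lem:decode} recovers $p_r$ from them.
\end{proof}

\section{Moving Knife Protocols}

A moving knife protocol in the sense of \cite{BN17} has a bounded number of steps. Each step is either a query, or a motion of a constant number of knives that stops when a trigger function vanishes. The knives and triggers depend on time in a Lipschitz way, and their values at a given time can be found with a constant number of queries. The protocol must also be robust: approximate outcomes of its steps must lead to an approximately fair allocation. We use only the following property of this class.

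\begin{theorem}[{\cite[Section 7]{BN17}}, for perfect allocations]\label{thm:simulation}
Suppose the densities are bounded above and below by positive constants. If a moving knife protocol with a bounded number of steps outputs perfect allocations with at most $c$ cuts, for a constant $c$, then an RW protocol computes $\epsilon$-perfect allocations with at most $c$ cuts using $O(\log\frac1\epsilon)$ queries.
\end{theorem}

\begin{corollary}
Let $n\ge3$. No moving knife protocol in the sense of \cite{BN17} always outputs a perfect allocation among $n$ players with at most $n(n-1)+\lfloor n/3\rfloor-1$ cuts. In particular, none does so for three players with six cuts, even if all densities lie in $[\frac12,\frac32]$.
\end{corollary}
\begin{proof}
The instances in Theorem~\ref{thm:main} satisfy the density assumption of Theorem~\ref{thm:simulation}. Such a protocol would therefore solve them with $O(\log\frac1\epsilon)$ queries, contradicting Theorem~\ref{thm:main} with $k=n$.
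\end{proof}

\section{Discussion}

Three questions remain. The first is whether three players need $\Omega(1/\epsilon)$ queries exactly. We lose one logarithm because a pointer has $L$ possible heights, and another in the union bound of Lemma~\ref{lem:det}.

The second is the randomized complexity, whose exponent now lies between $1/2$ and $1$. The hidden path problem can be solved with $O(\sqrt m)$ expected probes, by sampling $\sqrt m$ points and following the path from the last vertex found. So a larger exponent would need a different source of hardness.

The third is the effect of extra cuts. For three players our proof uses that all six cuts are forced into known places. It says nothing about seven cuts, or about an arbitrary constant number.

\appendix

\section{Hidden Paths}\label{app:paths}

\subsection{Deterministic Algorithms}

The adversary keeps the end of the path away from places where probes are dense. The idea of joining points around which a deleted set is sparse at every scale comes from Erd\H{o}s, Graham, and Szemer\'edi \cite{EGS75}.

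\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $\gamma=1/(8L)$ and $Q\subseteq[m]$. Call an interval of integers $I\subseteq[m]$ \emph{dense} if $|Q\cap I|>\gamma|I|$. Call a point of $[m]$ \emph{free for $Q$} if it lies in no dense interval. No point of $Q$ is free, and enlarging $Q$ creates no new free points. We need two facts.

\medskip\noindent\emph{(a) At most $16L|Q|$ points are not free.}
Take a minimal family of dense intervals that covers these points. By minimality, no point lies in three of the intervals. So their total size is at most $2|Q|/\gamma=16L|Q|$.

\medskip\noindent\emph{(b) Any two free points $a<b$ are joined by an increasing sequence that avoids $Q$ and has all its gaps in $\{1,2,\dots,2^{L-1}\}$.}
Let $D=b-a<2^L$, and choose $U$ uniformly from $\{0,\dots,D\}$. For $0\le j\le L$ put
\[
a_j=a+(U\bmod2^j),\qquad b_j=b-((D-U)\bmod2^j).
\]
Then
\[
a=a_0\le a_1\le\dots\le a_L=b_L\le\dots\le b_1\le b_0=b,
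\]
and each nonzero difference of consecutive terms is an allowed gap.

Fix $j$ and let $H=\min\{2^j,D+1\}$. The point $a_j$ lies in $\{a,\dots,a+H-1\}$, and it takes each value with probability at most $\lceil(D+1)/H\rceil/(D+1)\le2/H$. Since $a$ is free, this interval contains at most $\gamma H$ points of $Q$. So $\Pr[a_j\in Q]\le2\gamma$, and in the same way $\Pr[b_j\in Q]\le2\gamma$. Summing over $j=1,\dots,L$, the sequence meets $Q$ with probability at most $4L\gamma=\frac12$. Choose $U$ so that it avoids $Q$, and delete repeated terms.

\medskip
Now consider an algorithm that makes at most $m/(32L)$ probes, and let $Q$ be the set of points probed so far. By (a), at least $m/2$ points are free at all times. The adversary maintains a path that is consistent with all its answers and ends at the smallest free point. It starts with the path consisting of the single vertex $1$.

Suppose the path ends at $a$ and the algorithm probes $i$. Let $b$ be the smallest point that is free for $Q\cup\{i\}$. Then $b\ge a$, and both points are free for $Q$. If $b>a$, extend the path to $b$ by (b), avoiding $Q$. No earlier answer changes, since neither $a$ nor any new vertex is in $Q$. Answer the probe according to the resulting path.

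When the algorithm stops, there is a free point beyond the end of the path. By (b), the path can be extended to it without changing any answer. So two paths with different ends are consistent with the answers, and the algorithm is wrong on one of them.
\end{proof}

\subsection{Randomized Algorithms}

We use a random path, in the manner of Aldous's lower bound for local search \cite{Ald83}.

\begin{proof}[Proof of Lemma~\ref{lem:rand}]
Assume $m$ is large. Let $\ell$ be the power of two with $\sqrt{mL}\le\ell<2\sqrt{mL}$, and let $M=m/\ell-1$. Divide $[m]$ into the intervals $J_t=\{t\ell+1,\dots,(t+1)\ell\}$ for $0\le t\le M$. Let $y_0=1$, and choose $y_t\in J_t$ uniformly and independently for $1\le t\le M$.

For $1\le t\le M$, \emph{segment $t$} consists of $y_t$ and the points
\[
y_{t-1}+\big((y_t-y_{t-1})\bmod2^j\big),\qquad0\le j\le\log\ell.
\]
Since $0<y_t-y_{t-1}<2\ell$, the union of the segments is a path ending at $y_M$.

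A point of $J_u$ can lie only on segments $u$ and $u+1$. So the answer to a probe in $J_u$ is determined by $y_{u-1},y_u,y_{u+1}$ (those that exist). For $t\ge2$ and $2^j\le\ell$, the residue $(y_t-y_{t-1})\bmod2^j$ is independent of $y_{t-1}$, because $2^j$ divides $\ell$. Hence each of the at most $L+2$ listed points of segment $t$ takes any given value with probability at most $1/\ell$. It follows that a given point of $J_u$, with $u\ge2$, lies on the path with probability at most $2(L+2)/\ell$.

By averaging, it suffices to show that a deterministic decision tree of depth $q\le\frac1{20}\sqrt{m/L}$ succeeds on this random path with probability less than $2/3$. Consider a modified run of the tree. If its $s$-th probe lies in $J_u$ with $u\le2s-1$, we answer truthfully. Otherwise we answer that the point is not on the path. (If the answers become inconsistent, the tree stops with an arbitrary output.)

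By induction, the first $s$ answers of the modified run depend only on $y_1,\dots,y_{2s}$. So its $s$-th probe depends only on $y_1,\dots,y_{2s-2}$. Condition on these variables, and suppose the probe lies in $J_u$ with $u\ge2s$. Then $y_{u-1},y_u,y_{u+1}$ are still uniform and independent, and the answer is false with probability at most $2(L+2)/\ell$. Therefore the modified run differs from the true run with probability at most $2q(L+2)/\ell$.

Finally, $M>\frac12\sqrt{m/L}-1>2q$. So the output of the modified run is independent of $y_M$, and equals it with probability at most $1/\ell$. The true run succeeds with probability at most
\[
\frac{2q(L+2)+1}{\ell}\le\frac{L+2}{10L}+\frac1\ell<\frac23.\qedhere
\]
\end{proof}

\section{Perfect Allocations}\label{app:perfect}

\subsection{Solutions of the Three Equations}

\begin{proof}[Proof of Lemma~\ref{lem:equations}]
We first bound the unknowns. Since $0\le G\le10$, inequality \eqref{eq:three} gives $|C(z)|<2m$, and so $|z|<2m$. Since $|F|,|B|\le2L$, inequality \eqref{eq:two} gives $|\sigma(w)|\le4L+0.1<2m$, and so $|w|<2m$. By \eqref{eq:one}, $|x|\le5m$. Thus $G(x)=5+T(x)$. Now \eqref{eq:three} gives $C(z)\ge5-\eta$, which forces $z>1$.

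Suppose for a contradiction that $|x-p_r|>\frac14$.

\medskip\noindent\emph{Case 1: $z>m+1$.}
Here $B(z)=0$ and $C(z)\ge6$, so $T(x)\ge1-\eta$. Hence $x$ is within $\frac14$ of a vertex $p_s$, and $s<r$. Then $F(x)\le h_s$. Also $z-x\ge p_{s+1}+1-(p_s+\frac14)=d_s+\frac34$. By \eqref{eq:one} and \eqref{eq:stepd}, $\sigma(w)\ge h_s+1$. This contradicts \eqref{eq:two}.

\medskip\noindent\emph{Case 2: $1<z\le m+1$.}
Here \eqref{eq:three} says $|T(x)+T(z)-1|\le\eta$. In particular $T(x),T(z)\le1+\eta$, so both $x$ and $z$ are at distance at least $0.19$ from every vertex. Put
\[
a=\min\{1,T(x)\},\qquad b=\min\{1,T(z)\}.
\]
Then $|a+b-1|\le\eta$.

Say that a point is \emph{just right} of a vertex $p$ if it lies in $[p+0.19,\,p+0.25]$, and \emph{just left} of $p$ if it lies in $[p-0.25,\,p-0.19]$. If $a>0$, then $x$ is in one of the first two situations of the table below, and $F(x)=a\alpha$, where $\alpha$ is the height in that row. If $b>0$, then $z$ is in one of the last two situations, and $B(z)=b\beta$, where $\beta$ is the height in that row. Here we use that $x$ is not just right of $p_r$, by assumption, and that $z$ is not just left of $p_0$, since $z>1$.

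Call $x$ and $z$ \emph{separated} if some vertex $p$ satisfies $x<p<z$. The last two columns bound $z-x$, using that both points are at distance at least $0.19$ from every vertex.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
situation & height & separated iff & if separated & if not separated\\ \hline
$x$ just right of $p_s$, $s<r$ & $h_s$ & $z>p_{s+1}$ & $\ge d_s-0.06$ & $\le d_s-0.38$\\
$x$ just left of $p_s$ & $0$ & $z>p_s$ & $\ge0.38$ & $\le0.06$\\
$z$ just left of $p_{t+1}$, $t\ge0$ & $h_t$ & $x<p_t$ & $\ge d_t-0.06$ & $\le d_t-0.38$\\
$z$ just right of $p_t$ & $0$ & $x<p_t$ & $\ge0.38$ & $\le0.06$
\end{tabular}
\end{center}

By \eqref{eq:one}, $w$ is within $0.01$ of $z-x$. Now apply \eqref{eq:step0} and \eqref{eq:stepd}. If $x$ and $z$ are separated, then $\sigma(w)$ exceeds the height of every row that applies by at least $1$. If they are not separated, then $\sigma(w)$ is below the height of every row that applies by at least $1$. In both cases the weighted mean
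\[
\theta=\frac{a\alpha+b\beta}{a+b}\in[0,2L],
\]
in which a term of weight zero is omitted, satisfies $|\sigma(w)-\theta|\ge1$. On the other hand,
\[
|F(x)+B(z)-\theta|=|a+b-1|\,\theta\le2L\eta=0.02.
\]
So $|F(x)+B(z)-\sigma(w)|\ge0.98$, which contradicts \eqref{eq:two}.
\end{proof}

\subsection{From a Splitting to the Three Equations}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Consider an $(\epsilon_m,k)$-splitting with at most $3(k-1)$ cuts. We have
\[
\lambda=3kV_1,\qquad \mu=\lambda/3+300kL\,(V_2-V_1),\qquad \nu=\lambda/3+300k\,(V_3-V_1).
\]
Let $\rho=1/(1000kL)$, and note that $601k\epsilon_m\le\delta\rho$. Every part $A$ therefore satisfies
\begin{equation}\label{eq:errors}
|\lambda(A)-3|\le\delta\rho,\qquad|\mu(A)-1|\le L\delta\rho,\qquad|\nu(A)-1|\le\delta\rho.
\end{equation}

\medskip\noindent\emph{Step 1: the positions of the cuts.}
A part has fewer than $3k$ boundary points in the interior of the cake. At the two ends of the cake, $\mu(t)=\mu_0(t)$ and $\nu(t)=\nu_0(t)$. So by \eqref{eq:close}, both $|\mu(A)-\mu_0(A)|$ and $|\nu(A)-\nu_0(A)|$ are at most $9km\delta=0.009/k$. With \eqref{eq:errors}, the lengths of $A\cap I_2$ and $A\cap I_3$ are within $0.01/k$ of $1$. Hence the length of $A\cap I_1$ is within $0.03/k$ of $1$.

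All $k$ parts thus meet every block in positive length, so each block has at least $k-1$ cuts in its interior. It follows that each block has exactly $k-1$, and that there are no other cuts. This proves the first assertion of the lemma. It also shows that each part has exactly one interval in each block. Adding up their lengths, the $j$-th cut in a block is within $0.03$ of the $j$-th integer in the interior of that block.

Write the last cut in $I_1$ as $k-1+\delta x$, the first cut in $I_2$ as $k+1-\delta w$, and the cuts in $I_3$ as $2k+j+\delta z_j$ for $1\le j\le k-1$. The formulas \eqref{eq:cake} apply at all these points. Put $z_0=z_k=0$. The last row of \eqref{eq:cake} then holds at the ends of $I_3$ too, with $j=0$ and $j=k$, because $B(0)=C(0)=0$.

\medskip\noindent\emph{Step 2: a part with a pinned endpoint.}
The interval $K=[k-1+\delta x,\;k+1-\delta w]$ has no cut in its interior. Let $X$ be the part that contains it, and let $Y\ne X$ be the part immediately to its left. Then $X=K\cup K'$, where
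\[
K'=[\,2k+j-1+\delta z_{j-1},\;2k+j+\delta z_j\,]
\]
for some $j\in\{1,\dots,k\}$.

The function $\nu(t)$ vanishes at $0$, at $2k$, and at every cut in $I_1\cup I_2$ except possibly the cut $k-1+\delta x$ between $Y$ and $X$. So every part $A$ other than $X$ and $Y$ has $\nu(A)=\nu(A\cap I_3)$. There are two cases.
\begin{itemize}
\item Suppose $Y\cap I_3$ is to the right of $K'$. Then the $j-1$ intervals of $I_3$ to the left of $K'$ belong to parts other than $X$ and $Y$. Their total $\nu$-measure is $j-1+\delta C(z_{j-1})$, so \eqref{eq:errors} gives $|C(z_{j-1})|\le k\rho$. Put $z=z_j$ and $z'=-z_{j-1}$.
\item Suppose $Y\cap I_3$ is to the left of $K'$. Then the $k-j$ intervals to the right of $K'$ belong to parts other than $X$ and $Y$. Their total $\nu$-measure is $k-j-\delta C(z_j)$, so $|C(z_j)|\le k\rho$. Put $z=-z_{j-1}$ and $z'=z_j$.
\end{itemize}
In both cases $|C(z')|\le k\rho<1$, so $|z'|<1$. Therefore $C(z')=z'$, $|z'|\le k\rho$, and $B(z')=0$.

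\medskip\noindent\emph{Step 3: the equations.}
Since $B$ and $C$ are odd, both cases give
\[
\lambda(K')=1+\delta(z+z'),\qquad\mu(K')=\delta B(z),\qquad\nu(K')=1+\delta\big(C(z)+z'\big).
\]
The first two rows of \eqref{eq:cake} give
\[
\lambda(K)=2-\delta(x+w),\qquad\mu(K)=1+\delta\big(F(x)-\sigma(w)\big),\qquad\nu(K)=-\delta G(x).
\]
Add these and apply \eqref{eq:errors} to $X$. We obtain
\[
|z-x-w|\le(k+1)\rho,\qquad|F(x)+B(z)-\sigma(w)|\le L\rho,\qquad|C(z)-G(x)|\le(k+1)\rho.
\]
Since $(k+1)\rho\le1/(500L)$ and $L\rho\le0.001$, the hypotheses of Lemma~\ref{lem:equations} hold. Hence $|x-p_r|\le\frac14$.
\end{proof}

\end{document}
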